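# Discerning the Exact Convergence Rate of ADMM from Primal and Dual Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear convergence of the alternating direction method of multipliers (ADMM) is usually derived from metric subregularity of the KKT mapping, a condition that couples the primal and dual variables. We show that the rate can instead be read off from the primal and dual problems separately. Let the objective be convex and subanalytic, and let $m\ge2$ be the least order of growth shared by the two problems. Near any point in the relative interior of the KKT set, ADMM converges linearly if $m=2$, and its worst-case error has exact order $k^{-1/(m-2)}$ if $m>2$. When the KKT point is unique, ADMM converges linearly from every starting point if and only if both problems grow quadratically. No smoothness, polyhedrality or strict complementarity is assumed. Subanalyticity cannot be dropped. For general convex functions, two-sided quadratic growth gives the rate $\exp(-ck^{1/3})$, and this rate is attained by an instance whose primal and dual problems are both smooth and strongly convex.

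**Keywords:** convex programming, ADMM, quadratic growth, metric subregularity, error bounds, subanalytic functions.

## 1. Introduction

We study the separable convex program

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\tag{1}$$

where $f$ and $g$ are proper closed convex functions on Euclidean spaces. Write $u=(x,y)$, $F(u)=f(x)+g(y)$ and $M=[A\ \ B]$. The dual problem is

$$\min_{\xi,\lambda}\ F^*(\xi)-\langle b,\lambda\rangle\quad\text{s.t.}\quad \xi=M^T\lambda.\tag{2}$$

Following Yuan et al. (2020), we treat the main variants of ADMM together through the scheme below.

**Algorithm 1 (PADMM-FG).** Choose $\beta>0$, $\gamma\in(0,\frac{1+\sqrt5}{2})$ and $G_1,G_2\succeq0$ with $\beta A^TA+G_1\succ0$ and $\beta B^TB+G_2\succ0$. Starting from $w^0=(x^0,y^0,\lambda^0)$, iterate

$$\begin{aligned}
x^{k+1}&=\arg\min_x\ f(x)-\langle\lambda^k,Ax\rangle+\tfrac\beta2\|Ax+By^k-b\|^2+\tfrac12\|x-x^k\|_{G_1}^2,\\
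y^{k+1}&=\arg\min_y\ g(y)-\langle\lambda^k,By\rangle+\tfrac\beta2\|Ax^{k+1}+By-b\|^2+\tfrac12\|y-y^k\|_{G_2}^2,\\
\lambda^{k+1}&=\lambda^k-\gamma\beta(Ax^{k+1}+By^{k+1}-b).
\end{aligned}\tag{3}$$

The original ADMM is the case $G_1=0$, $G_2=0$, $\gamma=1$, with $A$ and $B$ injective. Positive definite proximal terms allow arbitrary $A$ and $B$.

Our purpose is to determine the convergence rate of (3) from how fast the objectives of (1) and (2) grow away from their solution sets.

### 1.1. State-of-the-art

For $w=(u,\lambda)$, put

$$T_{KKT}(w)=\big(\partial F(u)-M^T\lambda,\ Mu-b\big),\qquad \mathrm{Res}(w)=\operatorname{dist}(0,T_{KKT}(w)),$$

and let $\Omega^*=T_{KKT}^{-1}(0)$. Metric subregularity of $T_{KKT}$ is the local bound $\operatorname{dist}(w,\Omega^*)\le C\,\mathrm{Res}(w)$. It implies linear convergence of (3) (Han et al., 2018). Conditions of this type are also necessary for suitable notions of linear convergence (Luke et al., 2020). The closest earlier results fall into four groups.

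**(S1) Structured models.** Yuan et al. (2020) verify subregularity for structured smooth losses with piecewise linear-quadratic regularizers. They also cover group norms under rank conditions. For the original ADMM, their route starts from one calmness condition on the dual problem and one on the primal problem.

**(S2) Strict complementarity.** ADMM for semidefinite programming converges linearly when its limit is strictly complementary (Kang et al., 2026). Ding et al. (2026) extend this to a class of cones.

**(S3) Separate primal and dual conditions.** For convex quadratic semidefinite programs, the two second-order sufficient conditions together characterize isolated calmness of $T_{KKT}^{-1}$ (Han et al., 2018). Li and Li (2026) pass from primal and dual error bounds to KKT subregularity under additional residual comparisons. They verify these using full row rank and strong convexity.

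**(S4) Sublinear rates.** For averaged iterations, a residual error bound with Hölder exponent $1/(m-1)$ gives the rate $O(k^{-1/(2m-4)})$ (Borwein et al., 2017).

Methods without splitting have a simpler theory. The proximal point algorithm converges linearly under quadratic growth, and at rate $O(k^{-1/(m-2)})$ under growth of order $m>2$ (Attouch and Bolte, 2009; Drusvyatskiy and Lewis, 2018). For the augmented Lagrangian method, dual quadratic growth suffices for fast convergence of the KKT residuals (Cui et al., 2019).

### 1.2. Motivating Examples

**Example 1** For rational $\nu>1$ and $e_2=(0,1)^T$, consider

$$\min_{x\in\mathbb R,\ y\in\mathbb R^2}\ \tfrac12(x-1)^2+\|y\|_\nu\quad\text{s.t.}\quad xe_2-y=0.$$

For $\nu\le2$ this is a group-norm model from (S1), except that $A$ lacks full row rank.

**Example 2** Consider a semidefinite program for which strict complementarity and nondegeneracy both fail. Kang et al. (2026) observe linear convergence on such an instance and leave its explanation open.

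These examples lead to the following question.

*Do the growth of the primal problem and the growth of the dual problem determine how fast ADMM converges?*

### 1.3. Setting for Discussion

**Assumption 1.1 (Standing assumption)** $\Omega^*$ is nonempty.

Then $\Omega^*=X^*\times\Lambda^*$ is the product of the primal solution set and the set of optimal multipliers. Let $\mathrm{Val}^*$ be the optimal value of (1). Throughout, $C$ and $c$ are positive constants that may depend on the problem, the reference point and the parameters of (3).

**Definition 1** Let $m\ge2$ and $\bar w=(\bar u,\bar\lambda)\in\Omega^*$. Primal and dual growth of order $m$ at $\bar w$ mean, respectively, that

$$\operatorname{dist}(u,X^*)^m\le C\big([F(u)-\mathrm{Val}^*]_++\|Mu-b\|\big)\tag{P$_m$}$$

for $u$ near $\bar u$, and that

$$\operatorname{dist}(\lambda,\Lambda^*)^m\le C\big([F^*(\xi)-\langle b,\lambda\rangle+\mathrm{Val}^*]_++\|\xi-M^T\lambda\|\big)\tag{D$_m$}$$

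for $(\xi,\lambda)$ near $(M^T\bar\lambda,\bar\lambda)$.

**Remark 2** If $b\in\operatorname{ri}(M\operatorname{dom}F)$, it suffices to check (P$_m$) at feasible points. Indeed, fix a polytope in $\operatorname{dom}F$ whose image is a relative neighborhood of $b$ in $M\operatorname{dom}F$. Any $u\in\operatorname{dom}F$ becomes feasible after mixing it with a point of this polytope, with weight $O(\|Mu-b\|)$. The same argument applies to (2). Both qualifications hold when $\Omega^*$ is bounded (Rockafellar, 1970, Theorem 23.4). In that case (P$_2$) and (D$_2$) are ordinary quadratic growth.

**Assumption 1.2 (Subanalyticity)** The graphs of $f$ and $g$ are subanalytic.

This covers all semialgebraic functions, as well as the logistic and Poisson losses. We impose it only where stated.

We use the following standard facts (van den Dries and Miller, 1996). Bounded subanalytic sets belong to an o-minimal structure, whose members we call *definable*. Definability is preserved by projections, suprema and infima. Definable families of nonempty sets admit definable selections. A bounded definable function on $(0,t_0)$ has a convergent Puiseux expansion at $0$.

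### 1.4. Contributions

Table 1 lists what (P$_m$) and (D$_m$) imply near a point of $\operatorname{ri}\Omega^*$. This includes every problem with a unique KKT point.

| Order | Objective | Bound on $\operatorname{dist}(w,\Omega^*)$ | Rate of (3) |
|---|---|---|---|
| $m=2$ | subanalytic | $C\,\mathrm{Res}$ | linear |
| $m>2$ | subanalytic | $C\,\mathrm{Res}^{1/(m-1)}$ | $k^{-1/(m-2)}$, exact for the least $m$ |
| $m=2$ | any convex | $C\,\mathrm{Res}\log(1/\mathrm{Res})$, sharp | $\exp(-ck^{1/3})$, sharp |
| $m>2$ | any convex | $C\,\mathrm{Res}^{1/(m-1)}$ | $O(k^{-1/(2m-4)})$ |

Table 1: Consequences of primal and dual growth.

- **Exact rate.** Our main result, Theorem 9, determines the worst-case order of convergence near $\operatorname{ri}\Omega^*$ for every subanalytic instance. In the sublinear case its exponent is twice the one obtainable from (S4).
- **A criterion for linear convergence.** For subanalytic problems with a unique KKT point, two-sided quadratic growth is necessary and sufficient for linear convergence from every starting point (Theorem 11).
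- **General convex functions.** Two-sided quadratic growth gives KKT subregularity up to one logarithm (Theorem 6), and the logarithm can occur (Theorem 13).
- **Arbitrary limits.** For subanalytic problems, the rate $O(k^{-1/(m-1)})$ holds even when the limit is on the relative boundary of $\Omega^*$ (Theorem 12).

### 1.5. Insights

**Insight into the model.** Primal growth alone says little about the infeasible points that ADMM visits. For example, $(|v|^{3/2}-z)_+^{4/3}$ equals $v^2$ on the line $z=0$, but vanishes along a curve tangent to that line. Dual growth supplies the missing information, because it provides points of low objective value with any prescribed small infeasibility. We compare such points across dyadic scales, as in Zygmund's (1945) estimate for functions with small second differences. The same logarithmic loss is familiar from twisted sums of Hilbert spaces (Enflo et al., 1975; Kalton and Peck, 1979), which have a close analogue in our counterexample.

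**Insight into the algorithm.** The residuals of ADMM telescope, so their averages are much smaller than the residuals themselves. Ergodic estimates and restart schemes exploit this fact (He and Yuan, 2012; Applegate et al., 2023). We use Richardson extrapolation along Puiseux curves to control the unaveraged iterates by the averaged residual.

### 1.6. Outline

Section 2 proves the error bounds, and Section 3 converts them into rates. Section 4 gives counterexamples and applications. Section 5 concludes.

## 2. From Primal and Dual Growth to KKT Error Bounds

### 2.1. Roadmap of Analysis

We first put the two growth conditions in a symmetric form. A doubling argument then gives sharper estimates at infeasible points (Proposition 4). Subanalyticity strengthens these to an averaged estimate (Proposition 5). The characterization of KKT error bounds follows (Theorem 6).

### 2.2. A Symmetric Form of the Growth Conditions

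Fix $\bar w\in\operatorname{ri}\Omega^*$. Translate $\bar w$ to the origin and replace $F$ by $F(\bar u+\cdot)-F(\bar u)-\langle M^T\bar\lambda,\cdot\rangle$. This commutes with (3) and preserves Res. It changes each objective gap in Definition 1 by at most a constant times the constraint violation. We may therefore assume

$$\bar w=0,\qquad b=0,\qquad F(0)=F^*(0)=0,\qquad F\ge0,\qquad F^*\ge0.$$

Put $V=\ker M$ and $\Xi^*=M^T\Lambda^*$. Then

$$X^*=\{u\in V:F(u)=0\},\qquad \Xi^*=\{\xi\in V^\perp:F^*(\xi)=0\}.$$

Since $\Lambda^*$ is invariant under $\ker M^T$, conditions (P$_m$) and (D$_m$) become

$$\begin{aligned}
\operatorname{dist}(u,X^*)^m&\le C\big(F(u)+\operatorname{dist}(u,V)\big),\\
\operatorname{dist}(\xi,\Xi^*)^m&\le C\big(F^*(\xi)+\operatorname{dist}(\xi,V^\perp)\big)
\end{aligned}\tag{4}$$

near the origin.

Let $U=\operatorname{span}X^*$ and $N=\operatorname{span}\Xi^*$. Denote by $P_U,P,Q,P_N$ the orthogonal projections onto the four summands of

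$$U\ \oplus\ (V\cap U^\perp)\ \oplus\ (V^\perp\cap N^\perp)\ \oplus\ N.$$

For some $\rho\in(0,1]$, the sets $X^*$ and $\Xi^*$ contain the balls of radius $\rho$ in $U$ and $N$. The Fenchel–Young inequality gives

$$F(u)\ge\rho\|P_Nu\|,\qquad F^*(\xi)\ge\rho\|P_U\xi\|.\tag{5}$$

Thus (4) implies

$$\|Pu\|^m\le C\big(F(u)+\|Qu\|\big),\qquad \|Q\xi\|^m\le C\big(F^*(\xi)+\|P\xi\|\big).\tag{6}$$

These two inequalities extend from a neighborhood of $0$ to every bounded set, because $F(tu)\le tF(u)$ and $F^*(t\xi)\le tF^*(\xi)$ for $t\in[0,1]$.

Finally, set

$$d(u,\xi)=\|Pu\|+\|Q\xi\|,\qquad z(u,\xi)=Qu+P\xi,\qquad S=\operatorname{span}\Omega^*.$$

For any $w=(u,\lambda)$ and $\xi$, with $r=\|Mu\|+\|\xi-M^T\lambda\|$, we have

$$\|z(u,\xi)\|\le Cr,\qquad \operatorname{dist}(w,S)\le C\big(d(u,\xi)+r\big).\tag{7}$$

Near the origin, $\operatorname{dist}(w,S)=\operatorname{dist}(w,\Omega^*)$.

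### 2.3. Growth at Infeasible Points

This subsection uses only (6) and the fact that $F$ is closed and convex with $\min F=F(0)=0$. Define

$$\omega_m(r)=r^{1/(m-1)}\quad(m>2),\qquad \omega_2(r)=r\big(1+\log_+(1/r)\big).$$

**Lemma 3** Suppose (6) holds. There is $\delta>0$ such that each $z\in\operatorname{range}Q$ with $\|z\|\le\delta$ admits a point $v(z)$ satisfying

$$\|v(z)\|\le1,\qquad Qv(z)=z,\qquad F(v(z))\le C\|z\|^{m/(m-1)}.$$

**Proof** Consider

$$G(\xi):=\max_{\|u\|\le1}\{\langle\xi,u\rangle-F(u)\}=\min_{\xi'}\{F^*(\xi')+\|\xi-\xi'\|\}.$$

If $\|\xi\|\le1$, then $G(\xi)\le1$, so a minimizer $\xi'$ satisfies $\|\xi-\xi'\|\le1$. Applying (6) to $\xi'$ gives

$$\|Q\xi\|^m\le C\big(G(\xi)+\|P\xi\|\big)\qquad(\|\xi\|\le1).\tag{8}$$

By convexity, $G(\xi)\ge c\min\{\|\xi\|^m,\|\xi\|\}$ on $\operatorname{range}Q$.

The function $\pi(z)=\min\{F(u):\|u\|\le1,\ Qu=z\}$ is closed and convex on $\operatorname{range}Q$, and its conjugate there is $G$. For $\|z\|\le c$ it follows that

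$$\pi(z)\le\sup_{s\ge0}\{s\|z\|-cs^m\}\le C\|z\|^{m/(m-1)}.\qquad\blacksquare$$

**Proposition 4** Suppose (6) holds. For $\|u\|\le1$ and $\|\xi\|\le1$,

$$\begin{aligned}
\|Pu\|&\le C\big(F(u)^{1/m}+\omega_m(\|Qu\|)\big),\\
\|Q\xi\|&\le C\big(F^*(\xi)^{1/m}+\omega_m(\|P\xi\|)\big).
\end{aligned}\tag{9}$$

**Proof** Take $v(0)=0$. For $0<\|z\|\le\delta/2$, the point $\frac23v(z)+\frac13v(-2z)$ lies in $\ker Q$, and its $F$-value is at most $C\|z\|^{m/(m-1)}$. By (6),

$$\|Pv(z)\|\le\tfrac12\|Pv(-2z)\|+C\|z\|^{1/(m-1)}.$$

Given $0<\|z\|\le\delta$, iterate this $J$ times, where $\delta/2<2^J\|z\|\le\delta$. We obtain

$$\|Pv(z)\|\le2^{-J}+C\sum_{j<J}2^{-j}\big(2^j\|z\|\big)^{1/(m-1)}\le C\omega_m(\|z\|).$$

Here the sum is geometric if $m>2$, and has $J$ equal terms if $m=2$.

If $\|Qu\|\le\delta$, apply (6) to $\frac12(u+v(-Qu))\in\ker Q$. This gives

$$\|Pu\|\le\|Pv(-Qu)\|+C\big(F(u)+\|Qu\|^{m/(m-1)}\big)^{1/m},$$

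which proves the first inequality. If $\|Qu\|>\delta$, that inequality is trivial. The second follows by exchanging $(F,P,Q)$ with $(F^*,Q,P)$. ■

### 2.4. An Averaged Error Bound under Subanalyticity

Let $F_1$ equal $F$ on $\{\|u\|\le1,\ F(u)\le1\}$ and $+\infty$ elsewhere. Under Assumption 1.2, both $F_1$ and $F_1^*$ are definable.

The graphs of $\partial F$ and $\partial F_1$ agree on $\{\|u\|<1,\|\xi\|<1\}$. Indeed, on either graph $F(u)\le\langle u,\xi\rangle<1$, and the subgradient inequality can be tested on short segments from $u$. Hence $\operatorname{gph}\partial F$ is definable near the origin.

**Proposition 5** Suppose Assumption 1.2 and (6) hold, with $m\ge2$ rational. Take finitely many pairs $\xi^j\in\partial F(u^j)$ with $\|u^j\|,\|\xi^j\|\le1$. Put $z^j=z(u^j,\xi^j)$, and let $\mathbb E$ denote the average over $j$. Then

$$\mathbb E\,d(u^j,\xi^j)\le C\Big(\big(\mathbb E\langle u^j,\xi^j\rangle\big)^{1/m}+\|\mathbb Ez^j\|^{1/(m-1)}+\mathbb E\|z^j\|\Big),\tag{10}$$

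where $C$ does not depend on the pairs or on their number.

**Proof** We have $F_1\ge F$, and $F_1^*=G$ on the unit ball. By (8), the function $F_1$ satisfies (6), and hence also (9).

*Step 1: a two-point inequality.* We claim that $\|Pu_1\|\le CR(u_1,u_2)$ for all $u_1,u_2$ in the unit ball, where

$$R(u_1,u_2)=\big(F_1(u_1)+F_1(u_2)\big)^{1/m}+\|Q(u_1+u_2)\|^{1/(m-1)}+\|Qu_1\|.$$

Suppose instead that $R/\|Pu_1\|\to0$ along a sequence. Then $R\to0$, so $\|Pu_1\|\to0$ by (9). Minimize $R$ subject to $\|Pu_1\|=t$. The minimum is a definable function of $t$, and is therefore $o(t)$ as $t\downarrow0$. Definable selection gives curves $u_1(t),u_2(t)$ with $\|Pu_1(t)\|=t$ and

$$F_1(u_i(t))=o(t^m),\qquad Q(u_1+u_2)(t)=o(t^{m-1}),\qquad Qu_1(t)=o(t).$$

If $m=2$, the Puiseux expansion gives $Qu_1(t)=O(t^{1+a})$ for some $a>0$. Then $\omega_2(\|Qu_1(t)\|)=o(t)$, contradicting (9).

Now let $m>2$. There are a unit vector $h$, a finite set $\mathcal A\subset(1,m-1]$ and vectors $z_a$ such that

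$$Pu_1(t)=th+o(t),\qquad Qu_1(t)=\sum_{a\in\mathcal A}t^az_a+o(t^{m-1}).$$

Applying (9) to the midpoint of $u_1$ and $u_2$ shows that $P(u_1+u_2)(t)=o(t)$. Thus $Pu_2$ and $Qu_2$ have the same expansions with opposite signs.

Choose a polynomial $p(s)=\sum_ic_is^i$ with $\sum_i|c_i|=1$ whose roots are exactly the numbers $2^{-a}$, $a\in\mathcal A$. Form the convex combination

$$\hat u(t)=\sum_{c_i>0}c_i\,u_1(2^{-i}t)+\sum_{c_i<0}|c_i|\,u_2(2^{-i}t).$$

It satisfies $F_1(\hat u)=o(t^m)$ and

$$Q\hat u=\sum_{a\in\mathcal A}p(2^{-a})t^az_a+o(t^{m-1})=o(t^{m-1}),\qquad P\hat u=p(\tfrac12)\,th+o(t).$$

Since $p(\frac12)\ne0$, this contradicts (9). The claim follows.

*Step 2: averaging.* Let $D$ be the dimension of the $u$-space. Among the vectors of an orthonormal basis and their negatives, some $e$ satisfies

$$\mathbb E\|Pu^j\|\le2D\,\mathbb E\langle e,Pu^j\rangle_+.$$

Let $\chi_j$ be the indicator of $\langle e,Pu^j\rangle>0$. Put $u_1=\mathbb E\chi_ju^j$ and $u_2=\mathbb E(1-\chi_j)u^j$. Then

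$$\mathbb E\|Pu^j\|\le2D\|Pu_1\|,\qquad \|Q(u_1+u_2)\|\le\|\mathbb Ez^j\|,\qquad\|Qu_1\|\le\mathbb E\|z^j\|.$$

Moreover $F(u^j)+F^*(\xi^j)=\langle u^j,\xi^j\rangle\le1$, so $F_1(u^j)=F(u^j)$. Convexity and $F_1(0)=0$ give $F_1(u_1)+F_1(u_2)\le\mathbb E\langle u^j,\xi^j\rangle$. Step 1 now bounds $\mathbb E\|Pu^j\|$ by the right side of (10).

The same two steps, applied to $F_1^*\le F^*$ with $P$ and $Q$ exchanged, bound $\mathbb E\|Q\xi^j\|$. ■

### 2.5. Equivalent Characterization of KKT Error Bounds

**Theorem 6** Let $\bar w\in\operatorname{ri}\Omega^*$ and $m\ge2$. Consider the bound

$$\operatorname{dist}(w,\Omega^*)\le C\,\mathrm{Res}(w)^{1/(m-1)}\qquad\text{for }w\text{ near }\bar w.\tag{11}$$

1. Bound (11) implies (P$_m$) and (D$_m$).
2. The converse holds if $m>2$, and also if $m=2$ and Assumption 1.2 holds.
3. For arbitrary closed convex $f$ and $g$, conditions (P$_2$) and (D$_2$) imply $\operatorname{dist}(w,\Omega^*)\le C\omega_2(\mathrm{Res}(w))$ near $\bar w$.

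In parts 2 and 3, the neighborhood can be chosen independently of $m$.

**Proof** *Parts 2 and 3.* It suffices to treat $\|w\|\le\delta_0$ and $r:=\mathrm{Res}(w)\le\delta_0$, where $\delta_0$ depends only on $\rho$ and $M$. Choose $\xi\in\partial F(u)$ attaining the residual. For small $\delta_0$ we have $\|u\|,\|\xi\|\le\rho/2$.

Expand $\langle u,\xi\rangle$ over the four summands. By (5), the terms from $U$ and $N$ total at most $\frac12(F(u)+F^*(\xi))=\frac12\langle u,\xi\rangle$. Writing $d=d(u,\xi)$, we obtain

$$\langle u,\xi\rangle\le2\big(\|Pu\|\|P\xi\|+\|Qu\|\|Q\xi\|\big)\le Crd.$$

Proposition 4 gives $d\le C((rd)^{1/m}+\omega_m(r))$, so $d\le C\omega_m(r)$. If $m=2$ and Assumption 1.2 holds, Proposition 5 with a single pair gives $d\le C((rd)^{1/2}+r)$, so $d\le Cr$. Now apply (7).

*Part 1.* Given $\xi$, take the least-norm $\lambda$ for which $M^T\lambda$ is the projection of $\xi$ onto $V^\perp$. Then (11) yields

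$$\operatorname{dist}(u,X^*)+\operatorname{dist}(\xi,\Xi^*)\le C\big(\operatorname{dist}(u,V)+\operatorname{dist}(\xi,V^\perp)\big)^{1/(m-1)}\tag{12}$$

on $\operatorname{gph}\partial F$ near the origin. This is symmetric in the two problems, so it suffices to prove the first inequality in (4).

For small $u$, let $t=\operatorname{dist}(u,X^*)$ and $\varepsilon=F(u)+\operatorname{dist}(u,V)$. We may assume $0<\varepsilon\le t^2$. Put $\mu=16\varepsilon/t^2\ge\varepsilon$, and let $u'$ minimize

$$F(\cdot)+\frac{1}{2\mu}\operatorname{dist}(\cdot,V)^2+\frac\mu2\|\cdot-u\|^2.$$

The minimum is at most $2\varepsilon$. Hence $\|u'-u\|\le t/2$ and $\operatorname{dist}(u',V)\le8\varepsilon/t$. The vector

$$\xi'=-\mu^{-1}(Q+P_N)u'-\mu(u'-u)\in\partial F(u')$$

satisfies $\|\xi'\|\le9t$ and $\operatorname{dist}(\xi',V^\perp)\le8\varepsilon/t$. By (12), $t/2\le C(\varepsilon/t)^{1/(m-1)}$, that is, $t^m\le C\varepsilon$. ■

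**Corollary 7** Under Assumption 1.2, there is a least $m\ge2$ for which (P$_m$) and (D$_m$) both hold at $\bar w\in\operatorname{ri}\Omega^*$. It is rational and independent of $\bar w$. If $m>2$, then for each small $\delta>0$,

$$\theta(r):=\max\{\operatorname{dist}(w,\Omega^*):\|w-\bar w\|\le\delta,\ \mathrm{Res}(w)\le r\}\ \ge\ c\,r^{1/(m-1)}$$

for all small $r$.

**Proof** The function $\theta$ is definable near $0$. It tends to $0$, since $T_{KKT}$ has a closed graph. So either $\theta(r)=O(r)$, or $\theta(r)\sim cr^a$ with rational $a\in(0,1)$. By Theorem 6, the least order is $2$ in the first case and $1+1/a$ in the second.

By the scaling argument following (6), condition (P$_m$) at $\bar w$ is equivalent to the same bound on every bounded set, with $X^*$ replaced by its affine hull. That statement does not involve $\bar w$. The same holds for (D$_m$). ■

We call this least $m$ the *growth order* of Problem (1).

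## 3. Convergence Rates of PADMM-FG

### 3.1. Energy Estimates

We keep the normalization of Section 2.2. Write $r^k=Mu^k$, $\Delta x=x^{k+1}-x^k$ and $\Delta y=y^{k+1}-y^k$. The optimality conditions in (3) state that

$$\xi^{k+1}:=M^T(\lambda^k-\beta r^{k+1})+\big(\beta A^TB\Delta y-G_1\Delta x,\ -G_2\Delta y\big)\in\partial F(u^{k+1}).\tag{13}$$

Put

$$D_k=\|\Delta x\|_{G_1}^2+\|\Delta y\|_{G_2}^2+\|B\Delta y\|^2+\|r^{k+1}\|^2.$$

The two residuals $r^{k+1}$ and $\xi^{k+1}-M^T\lambda^{k+1}$ have norm at most $C\sqrt{D_k}$. They are also fixed linear functions of $w^{k+1}-w^k$, so their sums telescope.

The range of $\gamma$ allows us to fix $\tau$ with $(1-\gamma)^2<\tau<2-\gamma$. For $k\ge1$ and any point $w^*$, define

$$\begin{aligned}W_k(w^*)={}&\|x^k-x^*\|_{G_1}^2+\|y^k-y^*\|_{G_2+\beta B^TB}^2+\tfrac1{\gamma\beta}\|\lambda^k-\lambda^*\|^2\\&+\tau\beta\|r^k\|^2+\|y^k-y^{k-1}\|_{G_2}^2.\end{aligned}$$

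If $w^*\in\Omega^*$, the first four terms equal $\|w^k-w^*\|_H^2$ for a fixed matrix $H\succ0$. Let $\mathcal T$ denote the map $w^k\mapsto w^{k+1}$. Part (a) below is the classical energy inequality (Fortin and Glowinski, 1983; Fazel et al., 2013).

**Lemma 8**

(a) For $w^*\in\Omega^*$ and $k\ge1$,

$$W_k(w^*)-W_{k+1}(w^*)\ge cD_k+2\langle\xi^{k+1}-M^T\lambda^*,u^{k+1}-u^*\rangle\ge cD_k.$$

(b) The map $\mathcal T$ is Lipschitz, with $\|\mathcal Tw-w\|\le C\,\mathrm{Res}(w)$ and $\mathrm{Res}(\mathcal Tw)\le C\|\mathcal Tw-w\|$.

(c) For every point $w^*$ and every $n\ge1$,

$$\max_{j\le n+1}\|w^j-w^*\|+\Big(\sum_{j=1}^nD_j\Big)^{1/2}\le C\big(\|w^0-w^*\|+n\,\mathrm{Res}(w^*)\big).$$

**Proof** See Appendix A. ■

By (a), the iterates are bounded and their cluster points lie in $\Omega^*$. Applying (a) at a cluster point shows that $w^k$ converges to some $w^\infty\in\Omega^*$.

The quantity $E_k=\min_{w^*\in\Omega^*}W_k(w^*)$ is nonincreasing and satisfies

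$$c\|w^k-w^\infty\|\le\sqrt{E_k}\le C\big(\operatorname{dist}(w^k,\Omega^*)+\sqrt{D_{k-1}}\big).\tag{14}$$

If $E_k\le t^2$, then (a) also gives

$$\sup_{j\ge k}\|w^j-w^k\|\le Ct,\qquad\sum_{j\ge k}D_j\le Ct^2.\tag{15}$$

Suppose in addition that Proposition 5 applies to a block of $n$ consecutive indices $j>k$. Telescoping and (15) give $\|\mathbb Ez^j\|\le Ct/n$ and $\mathbb E\sqrt{D_{j-1}}\le Ct/\sqrt n$. Together with (7), this yields

$$\mathbb E\Big[\operatorname{dist}(w^j,S)+\sqrt{D_{j-1}}\Big]\le C\Big(\big(\mathbb E\langle u^j,\xi^j\rangle\big)^{1/m}+\Big(\frac tn\Big)^{1/(m-1)}+\frac t{\sqrt n}\Big).\tag{16}$$

### 3.2. The Exact Rate

**Theorem 9** Suppose Assumption 1.2 holds, and let $m$ be the growth order of Problem (1). Fix $\bar w\in\operatorname{ri}\Omega^*$ and any admissible parameters in (3). For sufficiently small $\delta>0$, set

$$\mathrm{Err}_k=\sup\{\operatorname{dist}(w^k,\Omega^*):\|w^0-\bar w\|\le\delta\}.$$

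1. If $m=2$, then $\mathrm{Err}_k\le C\vartheta^k$ for some $\vartheta<1$.
2. If $m>2$, then $c\,k^{-1/(m-2)}\le \mathrm{Err}_k\le C\,k^{-1/(m-2)}$ for all $k\ge1$.

The same upper rates hold for $\|w^k-w^\infty\|$ and $\mathrm{Res}(w^k)$ along every sequence whose limit lies in $\operatorname{ri}\Omega^*$.

**Proof** *Upper bounds.* By Lemma 8, the vectors $w^k$ and $\xi^k$, and the minimizers $w^*$ defining $E_k$, all have norm at most $C\delta$. For such $w^*$ and small $\delta$, inequality (5) gives

$$\langle\xi^j,u^*\rangle+\langle M^T\lambda^*,u^j\rangle\le\tfrac12\langle u^j,\xi^j\rangle.$$

Since $Mu^*=0$, Lemma 8(a) implies

$$W_{j-1}(w^*)-W_j(w^*)\ge\langle u^j,\xi^j\rangle.$$

Suppose $E_k\le t^2\le1$. Summing gives $\sum_{j>k}\langle u^j,\xi^j\rangle\le t^2$. Apply (16) to the next $n=\lceil Kt^{2-m}\rceil$ indices, where $K\ge1$. Its right side is at most $CK^{-1/m}t$.

The distances of the iterates to $S$ and to $\Omega^*$ coincide. So (14) and monotonicity of $E_k$ give

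$$\sqrt{E_{k+n}}\le CK^{-1/m}t\le t/2$$

for a sufficiently large constant $K$.

Thus the bound $t$ is halved in $O(t^{2-m})$ steps. Summing over dyadic values of $t$ proves both upper bounds for $\sqrt{E_k}$. The last assertion follows by taking $\bar w=w^\infty$ and using (14) together with $\mathrm{Res}(w^{k+1})\le C\sqrt{E_k}$.

*Lower bound.* For small $r$, Corollary 7 provides an admissible $w^0$ with $\mathrm{Res}(w^0)\le r$ and $\operatorname{dist}(w^0,\Omega^*)\ge cr^{1/(m-1)}$. Lemma 8(c) with $w^*=w^0$ gives

$$\operatorname{dist}(w^k,\Omega^*)\ge cr^{1/(m-1)}-Ckr.$$

Choose $r=(c'/k)^{(m-1)/(m-2)}$ with $c'$ sufficiently small. ■

**Theorem 10** Let $f$ and $g$ be arbitrary closed convex functions. Suppose $w^\infty\in\operatorname{ri}\Omega^*$ and that (P$_m$) and (D$_m$) hold there. Then $\|w^k-w^\infty\|$ is $O(\exp(-ck^{1/3}))$ if $m=2$, and $O(k^{-1/(2m-4)})$ if $m>2$.

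**Proof** Let $k$ be large and $E_k\le t^2\le1$. By (15), one of the next $n$ indices $j$ has $D_{j-1}\le Ct^2/n$. Theorem 6 and (14) give $\sqrt{E_{k+n}}\le C\omega_m(t/\sqrt n)$.

For a large constant $K$, this is at most $t/2$ when

$$n=\lceil K\log^2(e/t)\rceil\quad(m=2),\qquad n=\lceil Kt^{4-2m}\rceil\quad(m>2).$$

Reaching $t=2^{-i}$ therefore takes $O(i^3)$ steps in the first case and $O(2^{(2m-4)i})$ steps in the second. ■

### 3.3. Linear Convergence from Every Starting Point

The lower bound in Theorem 9 allows the starting point to depend on $k$. For a unique KKT point, failure of quadratic growth is also visible along individual sequences.

**Theorem 11** Suppose Assumption 1.2 holds and $\Omega^*=\{\bar w\}$. For any admissible parameters, the following are equivalent:

1. the primal and dual problems both grow quadratically;
2. $T_{KKT}$ is metrically subregular at $(\bar w,0)$;
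3. scheme (3) converges R-linearly from every starting point.

If these fail, then $\limsup_k\|w^k-\bar w\|^{1/k}=1$ on a nonempty open set of starting points.

**Proof** Remark 2 and Theorems 6 and 9 give $1\Leftrightarrow2\Rightarrow3$. Suppose statement 2 fails.

Near $0$, the map $\mathcal T$ is Lipschitz, and it is definable by (13). Hence $\mathcal T'h=\lim_{t\downarrow0}\mathcal T(th)/t$ exists, is Lipschitz, and satisfies $\mathcal Tw=\mathcal T'w+o(\|w\|)$.

Let $\mathcal K=\{h:\mathcal T'h=h\}$, a closed cone. There are nonzero points $w\to0$ with $\mathrm{Res}(w)=o(\|w\|)$, so Lemma 8(b) gives $\mathcal K\ne\{0\}$. Put $\alpha(w)=\operatorname{dist}(w,\mathcal K)/\|w\|$.

We claim that there are $C_1,\delta>0$ with $4C_1\delta\le1$ and the following property. For each $\varepsilon\in(0,\delta]$, every sufficiently small $w\ne0$ with $\alpha(w)\le\delta$ has an iterate $w^j=\mathcal T^jw$, $j\ge1$, such that

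$$\|w^j-w\|\le C_1(\alpha(w)+\varepsilon)\|w\|,\qquad\alpha(w^j)\le\varepsilon.\tag{17}$$

To prove this, let $t=\|w\|$, let $h$ be a point of $\mathcal K$ nearest to $w$, and set $w^*=\mathcal Th$. Both $\|w^*-h\|$ and $\mathrm{Res}(w^*)$ are $o(t)$. For fixed $n$ and small $t$, Lemma 8(c) gives the first inequality in (17) for all $j\le n+1$, with $C_1$ independent of $n$, $\varepsilon$ and $\delta$. In particular $\|w^j\|\ge t/2$.

The same lemma gives some $j\in\{2,\dots,n+1\}$ with $\mathrm{Res}(w^j)\le Ct/\sqrt n$. Hence

$$\|\mathcal T'w^j-w^j\|\le\big(C/\sqrt n+o(1)\big)\|w^j\|.$$

By compactness of the unit sphere, $\alpha(w^j)\le\varepsilon$ if $n$ is large and $t$ is small. This proves the claim.

Start from any sufficiently small $w^0\neq0$ with $\alpha(w^0)<\delta$. The iterates stay small and tend to $0$. We can therefore apply (17) repeatedly, with values of $\varepsilon$ tending to $0$. This produces nonzero iterates $w^{k_i}$ with $k_i\ge i$ and $\|w^{k_{i+1}}\|/\|w^{k_i}\|\to1$. Consequently $\|w^{k_i}\|^{1/k_i}\to1$. ■

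### 3.4. Limits on the Relative Boundary

**Theorem 12** Suppose Assumption 1.2 holds. Let $w^\infty$ be the limit of any sequence generated by (3), and suppose (P$_m$) and (D$_m$) hold at $w^\infty$ for a rational $m\ge2$. Then $\|w^k-w^\infty\|=O(k^{-1/(m-1)})$.

**Proof** Normalize at a point of $\operatorname{ri}\Omega^*$ close to $w^\infty$. If it is close enough, both growth conditions hold there, and $\|u^j\|,\|\xi^j\|\le1$ for large $j$. Thus (16) is available.

Let $k$ be large and $E_k\le t^2\le1$. Put $\sigma_j=W_j(0)-W_{j+1}(0)$. By Lemma 8(a) and (15),

$$2\langle u^{j+1},\xi^{j+1}\rangle\le\sigma_j,\qquad\sum_{j\ge k}\sigma_j\le Ct.$$

Monotonicity of $W_j(w^*)$ means that $2\langle w^j-w^{j+1},w^*\rangle_H\le\sigma_j$ for all $w^*\in\Omega^*$. This set contains a ball in $S$. As in the usual finite-length argument for Fejér sequences, the $H$-orthogonal projection $\Pi$ onto $S$ therefore satisfies $\|\Pi(w^j-w^{j+1})\|\le C\sigma_j$.

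For an integer $K\ge1$, consider $K$ consecutive blocks of $n=\lceil Kt^{1-m}\rceil$ indices after $k$. On one block, the total variation of $\Pi w^j$ is at most $Ct/K$. By (16), this block contains an index $j$ with

$$\|w^j-\Pi w^j\|+\sqrt{D_{j-1}}\le CK^{-1/m}t.$$

Let $\hat w=(\hat u,\hat\lambda)$ and $\hat\xi$ be the averages over the block. Convexity and telescoping give

$$F(\hat u)+F^*(\hat\xi)+\|M\hat u\|+\|\hat\xi-M^T\hat\lambda\|\le Ct/n\le Ct^m/K.$$

Growth at $w^\infty$ yields $\operatorname{dist}(\hat w,\Omega^*)\le CK^{-1/m}t$, and the same bound holds for $\Pi\hat w$. Since $\|\Pi w^j-\Pi\hat w\|\le Ct/K$, inequality (14) gives $\sqrt{E_j}\le CK^{-1/m}t$.

For a large constant $K$, the bound $t$ is thus halved in $O(t^{1-m})$ steps. ■

## 4. Sharpness and Applications

### 4.1. Strongly Convex Primal and Dual Problems without Linear Convergence

**Theorem 13** Let $e_1=(1,0)^T$. There is a convex $C^1$ function $g:\mathbb R^2\to\mathbb R$ such that the problem

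$$\min_{x\in\mathbb R,\ y\in\mathbb R^2}\ g(y)\quad\text{s.t.}\quad xe_1-y=0$$

has the following properties.

1. On their feasible lines, the primal and dual objectives are strongly convex with Lipschitz derivatives. The only KKT point is $0$.
2. There are nonzero points $w\to0$ with $\mathrm{Res}(w)\le C\|w\|/\log(1/\|w\|)$.
3. For the original ADMM with $\beta=1$ and any start with $(y_1^0,\lambda_2^0)\ne0$, the quantity $\log(1/\|w^k\|)$ has exact order $k^{1/3}$.

**Proof** For a large constant $L$ and $z\in\mathbb R^2\setminus\{0\}$, put $\ell(z)=L+\log(1+1/\|z\|)$ and $\epsilon(z)=1/\ell(z)$. Define $\psi(0)=0$ and

$$\psi(z)=\tfrac12z_1^2+\epsilon(z)z_1z_2+3\epsilon(z)^2(z_2^2-z_1^2).$$

Direct differentiation gives $\|\nabla\epsilon\|\le\epsilon^2/\|z\|$ and $\|\nabla^2\epsilon\|\le2\epsilon^2/\|z\|^2$. So the terms of $\nabla^2\psi$ that contain derivatives of $\epsilon$ have norm at most $3\epsilon^2+O(\epsilon^3)$. For large $L$,

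$$\nabla^2\psi=\begin{pmatrix}1-a_1&s\\s&a_2\end{pmatrix},\qquad a_1,a_2\in[2\epsilon^2,10\epsilon^2],\qquad|s-\epsilon|\le4\epsilon^2.$$

Both $\nabla^2\psi$ and $I-\nabla^2\psi$ are positive definite, with determinant at least $\epsilon^2/2$. Therefore $\psi$ and $\frac12\|\cdot\|^2-\psi$ are strictly convex, supercoercive and $C^1$.

Set $g=\psi^*-\frac12\|\cdot\|^2$. By Moreau's decomposition, $g$ is convex, $\operatorname{prox}_g=\nabla\psi$, and

$$g^*=\big(\tfrac12\|\cdot\|^2-\psi\big)^*-\tfrac12\|\cdot\|^2.$$

Both $g$ and $g^*$ are finite and $C^1$, with zero gradient at $0$. Away from $0$, inversion of the Hessians gives

$$\partial_{11}g=\frac{a_1a_2+s^2}{(1-a_1)a_2-s^2},\qquad\partial_{22}g^*=\frac{a_1a_2+s^2}{(1-a_2)a_1-s^2}.$$

Both lie in $[1/20,3]$. The primal objective is $g(x,0)$ and the dual objective is $g^*(0,-\lambda_2)$, which proves part 1.

Integrating the Hessian along $[0,z]$ gives

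$$\nabla\psi(z)=\begin{pmatrix}1-\bar a_1&\bar s\\\bar s&\bar a_2\end{pmatrix}z,\qquad0\le\bar a_i\le10\epsilon(z)^2,\qquad|\bar s|\le2\epsilon(z).$$

Take $y=\nabla\psi(z)$, $\lambda=y-z$ and $x=y_1$. Then $\|w\|$ is comparable to $\|z\|$, and $\mathrm{Res}(w)\le|\lambda_1|+|y_2|\le C\epsilon(z)\|z\|$. This proves part 2.

For the ADMM iterates, set $z^{k+1}=(y_1^k,-\lambda_2^k)$. The updates give $y^k=\nabla\psi(z^k)$ and $\lambda^k=y^k-z^k$ for $k\ge1$. Hence

$$z^{k+1}=\begin{pmatrix}1-\bar a_1&\bar s\\-\bar s&1-\bar a_2\end{pmatrix}z^k.$$

Taking the inner product with $z^k$ yields $\|z^{k+1}\|\ge(1-10\epsilon(z^k)^2)\|z^k\|$. Thus $\ell_k=\ell(z^k)$ satisfies $\ell_{k+1}\le\ell_k+20/\ell_k^2$, and so $\ell_k^3\le\ell_1^3+Ck$. It follows that $\|w^k\|\ge\exp(-Ck^{1/3})$. Theorem 10 gives the matching upper bound. ■

The function $g$ is definable in the real field with exponentiation. So Assumption 1.2 cannot be weakened to definability in an arbitrary o-minimal structure.

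### 4.2. The Role of the Relative Interior

**Example 3** Minimize $x+\|y\|$ subject to $xe_2+y=0$, with $y\in\mathbb R^2$. Here $\Omega^*=\{(-t,te_2,e_2):t\ge0\}$.

The reduced primal objective is $x+|x|$, so (P$_2$) holds everywhere. The dual constraints are $\lambda_2=1$ and $\|\lambda\|\le1$. Condition (D$_2$) follows from $\|\mu-e_2\|^2\le2(1-\mu_2)$ for $\|\mu\|\le1$.

However, the point $(0,0,(\sin\phi,\cos\phi))$ has residual $1-\cos\phi$ and distance of order $|\phi|$ from $\Omega^*$. Thus Theorem 6 does not extend to the endpoint of the ray.

This example also shows that Proposition 22 of Yuan et al. (2020) needs a restriction on $g$. In their notation, $\tilde{\mathcal S}_{D_1}$ takes values in $\{e_2\}$ and is calm. But $(\sin\phi,\cos\phi)\in\mathcal T_1((0,\cos\phi-1))$, so $\mathcal T_1$ is not calm. They apply that proposition only when $\partial g$ is polyhedral, which excludes this example.

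### 4.3. Calculating the Rate for the Motivating Examples

**Corollary 14** In Example 1, every admissible version of (3) has local worst-case error of exact order $k^{-(\nu-1)/2}$.

**Proof** The unique KKT point is $(0,0,-e_2)$, and the reduced primal objective is strongly convex. With $\nu'=\nu/(\nu-1)$, the dual problem minimizes $\frac12(1+\lambda_2)^2$ over $\|\lambda\|_{\nu'}\le1$. On this ball, $1+\lambda_2\ge|\lambda_1|^{\nu'}/\nu'$, with asymptotic equality along the boundary near $-e_2$. By Remark 2, $m=2\nu'$. Apply Theorem 9. ■

For Example 2, take $f=\langle c_0,\cdot\rangle+\delta_{\mathcal L}$ with $\mathcal L$ affine, $g=\delta_{\mathbb S_+}$, and the constraint $x=y$. Since a KKT point exists, each objective gap is bounded below by a constant times minus the constraint violation. Hence (P$_m$) and (D$_m$) are exactly Hölder error bounds of exponent $1/m$ for the two linear matrix inequalities that describe the optimal sets. Sturm (2000) proves such a bound on bounded sets with exponent $2^{-d}$, where $d$ is the singularity degree. Theorems 9 and 12 give the following.

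**Corollary 15** Consider a semidefinite program with a KKT point. Scheme (3) converges uniformly linearly near a maximally complementary solution if and only if both optimal sets satisfy an error bound of exponent $1/2$ there.

If both singularity degrees are at most $d$, with $d\ge2$, the rate near that solution is $O(k^{-1/(2^d-2)})$. From every starting point, the rate is $O(k^{-1/(2^d-1)})$.

Strict complementarity makes both degrees at most one, so the first assertion recovers the linear convergence in (S2) for this splitting. The criterion itself requires neither strict complementarity nor nondegeneracy.

## 5. Conclusions

For subanalytic convex problems, the order of convergence of ADMM near relative-interior solutions is determined by the flatter of the primal and dual problems. It does not depend on the penalty parameter, the dual step size, the proximal terms or the order of the blocks. Error bounds stated in terms of objective value and feasibility therefore translate directly into ADMM rates. For general convex functions, two-sided quadratic growth can fall short of KKT subregularity by exactly one logarithm.

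Our results identify orders of convergence, and do not estimate the linear contraction factor. We also do not claim sharpness of Theorem 12 or of the case $m>2$ in Theorem 10.

## Appendix A. Proof of Lemma 8

Let $w^*$ be any point, and put $\tilde\lambda^{k+1}=\lambda^k-\beta r^{k+1}$. Let $N_k$ be the sum of the first three terms of $W_k(w^*)$. Define

$$I_k=2\langle\xi^{k+1}-M^T\lambda^*,u^{k+1}-u^*\rangle+2\langle\tilde\lambda^{k+1}-\lambda^*+\beta B\Delta y,Mu^*\rangle.$$

Substitute (13) and $A(x^{k+1}-x^*)=r^{k+1}-Mu^*-B(y^{k+1}-y^*)$. Expanding squares gives

$$\begin{aligned}N_k-N_{k+1}={}&I_k+\|\Delta x\|_{G_1}^2+\|\Delta y\|_{G_2}^2+\beta\|B\Delta y\|^2\\&+(2-\gamma)\beta\|r^{k+1}\|^2-2\beta\langle r^{k+1},B\Delta y\rangle.\end{aligned}$$

For $k\ge1$ we have $\tilde\lambda^{k+1}-\tilde\lambda^k=(1-\gamma)\beta r^k-\beta r^{k+1}$. Monotonicity of $\partial g$ between $y^k$ and $y^{k+1}$ therefore yields

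$$2\beta\langle r^{k+1},B\Delta y\rangle\le2(1-\gamma)\beta\langle r^k,B\Delta y\rangle+\|y^k-y^{k-1}\|_{G_2}^2-\|\Delta y\|_{G_2}^2.$$

The first term on the right is at most $\tau\beta\|r^k\|^2+\tau^{-1}(1-\gamma)^2\beta\|B\Delta y\|^2$. By the choice of $\tau$,

$$W_k-W_{k+1}\ge cD_k+I_k.\tag{18}$$

For $w^*\in\Omega^*$, this and monotonicity of $\partial F$ prove (a).

For (b), the two subproblems apply the Lipschitz maps $(\partial f+\beta A^TA+G_1)^{-1}$ and $(\partial g+\beta B^TB+G_2)^{-1}$ to linear expressions. So $\mathcal T$ is Lipschitz. The current $x$ is the image, under the first map, of an argument within $C\,\mathrm{Res}(w)$ of the one used by the algorithm. The same then holds for $y$, and the multiplier update gives $\|\mathcal Tw-w\|\le C\,\mathrm{Res}(w)$. The remaining bound follows from (13).

For (c), let $\varepsilon=\mathrm{Res}(w^*)<\infty$. By (b), $\sqrt{W_1}\le C(\|w^0-w^*\|+\varepsilon)$. Positive definiteness of $H$ gives $\|w^k-w^*\|\le C(\sqrt{W_k}+\varepsilon)$. Monotonicity of $\partial F$ gives

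$$I_k\ge-C\varepsilon\big(\sqrt{W_{k+1}}+\sqrt{D_k}+\varepsilon\big).$$

Inserting this in (18) and absorbing the term with $\sqrt{D_k}$, we obtain

$$W_{k+1}+cD_k\le W_k+C\varepsilon\sqrt{W_{k+1}}+C\varepsilon^2.$$

Hence $\sqrt{W_{k+1}}\le\sqrt{W_k}+C\varepsilon$. Summing the preceding display then gives $\sum_{k=1}^nD_k\le C(\sqrt{W_1}+n\varepsilon)^2$. ■
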